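\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{exmp}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\dbf}{dbf}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bx}{Box}

\title[Random schedulability problems]{Sharp thresholds and LWE-hardness for
  random preemptive uniprocessor schedulability problems}
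\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Schedulability tests for preemptive uniprocessor FP (fixed-priority) and EDF
  (earliest-deadline-first) systems are evaluated on random task sets, whereas
  the known hardness results concern specially built instances. We locate the
  point at which a random instance with $n$ tasks is schedulable with
  probability $1/2+o(1)$. Assuming that LWE (learning with errors) is hard for
  polynomial-size circuits, we prove that every polynomial-time test is correct
  at this point with probability only $1/2+o(1)$. No solution is planted in the
  instances. For EDF, the result holds for generators with smoothly distributed
  periods and deadlines that are not too short, such as UUniFast with
  log-uniform periods in $[1,10]$ and deadlines uniform in $[3T_i/4,T_i]$. The
  threshold is then at utilization $1-e^{-\Theta(n)}$. For FP, the result
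  concerns the lowest-priority task when the other tasks have smoothly
  distributed periods and utilization $1-\eps$, where
  $e^{-O(n)}\le\eps\le e^{-n^{\Omega(1)}}$. In the same settings, and with no
  hardness assumption, we find the limit laws of the EDF breakdown utilization
  and the FP response time.

  \smallskip
  \noindent\keywordsname: hard real-time scheduling, fixed priority, earliest
  deadline first, average-case complexity, phase transition, learning with
  errors
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Deciding whether sporadic tasks meet their deadlines on one preemptive processor
is NP-hard under FP (fixed-priority) scheduling \citep{ER08,EY17} and coNP-hard
under EDF (earliest-deadline-first) scheduling \citep{ER10,EY15}. The usual exact
tests are RTA (response time analysis) \citep{JP86} and QPA (quick
processor-demand analysis) \citep{ZB09}. \citet{Singh} reduced both problems to a
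single problem, called \emph{the kernel}. He showed that RTA and QPA belong to a
family of cutting-plane algorithms for it, and he found the member of the family
that converges in the fewest iterations, CP-KERN.

Such tests are compared on random task sets, and the hardness theorems say
nothing about these. Singh ends his paper by asking how hard schedulability
instances can be generated. His model is the work of \citet{SML96}, who observed
that random SAT formulas are hardest near the point where half of them are
satisfiable. This suggests two questions. Where is the corresponding point for
random task sets? Are the instances there hard for all tests, or only for the
tests that we know?

We answer both questions for a class of generators that includes UUniFast
utilizations \citep{BB05} with log-uniform periods \citep{ESD10}. Our hardness
results assume that LWE (learning with errors) is hard, which follows from the
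\emph{worst-case} quantum hardness of approximating lattice problems
\citep{Regev09}. Write $\eps$ for the \emph{slack} of a system, that is, one minus
its utilization.
\begin{description}
\item[Thresholds] Suppose that deadlines are not too short, in the sense of
  condition (L3) in Section~\ref{sec:laws}. We give a formula
  $\Lambda=e^{-\Theta(n)}$ in the task parameters such that a random system,
  scaled to slack $\Lambda/\lambda$, is EDF-schedulable with probability tending
  to $e^{-\lambda}$ (Theorem~\ref{thm:edf}). For FP systems with
  $e^{-O(n)}\le\eps\le e^{-n^{\Omega(1)}}$, the response time of an added
  lowest-priority task has a Gumbel limit law with explicit center and scale
  (Theorem~\ref{thm:fp}). These results are unconditional.
\item[Hardness] Under LWE, the answer in both settings is asymptotically
  independent of every predicate that can be computed from the instance in
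  polynomial time. At $\lambda=\ln 2$, therefore, no polynomial-time test beats a
  coin toss by a constant margin (Corollary~\ref{cor:coin}).
\item[One-sided tests] Let $\eps=\exp(-n^\kappa)$ with $0<\kappa<1$. Almost all
  of the EDF systems above are then schedulable, but under LWE every
  polynomial-time sufficient test accepts a vanishing fraction of them. For FP,
  under LWE, no polynomial-time lower bound on the response time improves the
  classical initial value of RTA \citep{SH98} by a constant factor, except on a
  vanishing fraction of the instances (Theorem~\ref{thm:onesided}).
\end{description}

The first two items follow from one theorem about the kernel
(Theorem~\ref{thm:main}). Its proof has three steps. We compute the rate at which
solutions of the kernel occur, using a ballot theorem to account for their
tendency to cluster. We then show that conditioning a random instance on
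solutions at $k$ secret times cannot be detected efficiently, for any fixed $k$.
So an efficient predicate is uncorrelated with every factorial moment of the
number of solution clusters. Finally, inclusion--exclusion shows that it is
uncorrelated with the event that there is no solution. Planted solutions appear
only in the proof, and the generator itself holds no secret.

Average-case schedulability analysis goes back to \citet{LSD89}, who found the
asymptotic breakdown utilization of rate-monotonic scheduling; \citet{Gop09}
proved a sharp threshold for it. These works do not address hardness. Critical
windows are known for number partitioning \citep{BCP01} and for certain random
integer programs \citep{AAP26}. The closest hardness result that we know is due
to \citet{VV25}, who reduce worst-case lattice problems to \emph{finding}
solutions of random number partitioning and perceptron instances. Our problem is
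to \emph{decide} an instance when both answers are likely. We know of no earlier
average-case hardness theorem for FP or EDF schedulability.

Several of our ingredients are borrowed. The view of schedulability as
Diophantine approximation is that of \citet{ER08,ER10}. \citet{Regev04} showed
that, under a lattice assumption, numbers close to multiples of a secret $1/t$
look uniform. The case $k=1$ of our planting lemma, which is all that the hardness
claims for one-sided tests need, is a variant of his theorem. We prove the lemma
by packing an LWE vector into one number, as in \citet{BLPRS13}, and by rejection
sampling on the label, as in \citet{BRST21}. Undetectable planting is known as
quiet planting \citep{KZ09}; see \citet{Ahmadi26} for SAT formulas with several
planted solutions. Our probability estimates follow the tilting method of
\citet{BR60} and the clumping viewpoint of \citet{Aldous89}.

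\subsection{Practical concerns: utilization}

The hard instances have utilization very close to one, and this is unavoidable.
On our random systems, the bounds of \citet{Singh} for RTA, QPA and CP-KERN are
$n^{O(1)}/\eps$ with high probability. Thus, instances with inverse-polynomial
slack are easy. If LWE requires exponential size, then our threshold hardness
results extend to tests of size $(1/\eps)^{o(1/\log n)}$. Under that assumption,
the exponent of the known tests is optimal on random instances up to a factor of
order $\log n$.

The breakdown utilization, which determines the minimum processor speed, does not
depend on the utilization at which a system was generated. Our result on
computing it (Corollary~\ref{cor:coin}) therefore applies at every utilization.

\subsection{Practical concerns: scope}

The results are asymptotic, and we report no experiments. The instances use
integers with $O(\log(1/\eps))$ bits; we prove nothing about periods of
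polynomial magnitude. For FP, we study the schedulability of the lowest-priority
task, as Singh does in his experiments. We do not claim that the higher-priority
tasks meet their own deadlines. For EDF, we study the whole system.

\section{System Models}\label{sec:models}

We write $[n]=\{1,\dots,n\}$ and $\fr{x}=x-\lfloor x\rfloor$. The distance from $x$
to the nearest integer is $\|x\|$, and we identify $\T=\R/\Z$ with $[0,1)$. An
event holds \emph{with high probability} if its probability tends to one as
$n\to\infty$.

\subsection{FP and EDF schedulability}

Sporadic task $i\in[n]$ has wcet (worst-case execution time) $C_i$, period $T_i$,
relative deadline $D_i\le T_i$, and no release jitter. The slack is
$\eps=1-\sum_{i\in[n]}C_i/T_i$. The system is EDF-schedulable if and only if
\[
  \dbf(t)=\sum_{i\in[n]}\left\lfloor\frac{t+T_i-D_i}{T_i}\right\rfloor C_i\le t
  \qquad\text{for all }t>0
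\]
\citep{BMR90}. In an FP system we add a task $n+1$ of lowest priority, with
$T_{n+1}=D_{n+1}$. We call the instance schedulable if $R\le D_{n+1}$, where
\begin{equation}\label{eq:R}
  R=\min\Bigl\{t>0 : C_{n+1}+\sum_{i\in[n]}\lceil t/T_i\rceil C_i\le t\Bigr\}
\end{equation}
is the response time \citep{JP86}.

\subsection{Random systems}\label{sec:laws}

A \emph{task law} is a distribution of a triple
$(c,f,\gamma)\in(0,\infty)^2\times[0,1)$ such that, for some constant $K_0$ and
all $x>0$:
\begin{enumerate}[label=(L\arabic*)]
\item $\Pr(c>x)+\Pr(f>x)\le K_0e^{-x/K_0}$ and $\Pr(c<x)\le K_0x$;
\item the laws of $(c,f,\gamma)$ and $(c,f+x,\gamma)$ are within total variation
  distance $K_0x$.
\end{enumerate}
We draw $n$ independent triples $(c_i,f_i,\gamma_i)$ and put $\nu=\sum_ic_if_i$.
The \emph{random system with slack $\eps$} is given by
\[
  T_i=1/f_i,\qquad D_i=(1-\gamma_i)T_i,\qquad C_i=(1-\eps)c_i/\nu .
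\]

\begin{exmp}\label{ex:uunifast}
  Let $T$ be log-uniform on $[1,W]$, let $Y$ be exponential with mean one, and
  let $T$, $Y$ and $\gamma$ be independent. Put $f=1/T$ and $c=YT$. The vector of
  utilizations is then uniform on a simplex, which is the distribution produced
  by UUniFast. The pair $(c,f)$ has density $e^{-cf}/\ln W$ for $1/W\le f\le1$.
  Its variation in $f$ is $2e^{-c/W}/\ln W$, which is integrable in $c$. This
  gives (L2), and (L1) is clear.
\end{exmp}

\begin{exmp}
  \citet{Singh} draws wcets from a fixed distribution on $[1,1000]$ and derives
  the periods from uniform utilizations. Before the periods are rounded, and up
  to the unit of time, his FP generator is the case $f=Y/c$, $\gamma=0$, with $Y$
  exponential and independent of $c$. Given $c$, the density of $f$ has variation
  $2c$, so this is also a task law.
\end{exmp}

For EDF we need one more condition.
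\begin{enumerate}[label=(L\arabic*),start=3]
\item $\E[c\gamma]>0$, and there is a constant $D_{\mathrm{low}}>0$ such that
  $(1-\gamma)/f\ge D_{\mathrm{low}}$ always and
  $\inf_{t\ge D_{\mathrm{low}}}\E[c\fr{\gamma+tf}]>\E[c\gamma]$.
\end{enumerate}
The last inequality says that, at full utilization, the average demand stays
below $t$ by a margin. If instead $\E[c\fr{\gamma+tf}]<\E[c\gamma]$ for some
$t>0$, then the law of large numbers gives $\dbf(t)>t$ already at a constant
slack, so the threshold lies where the known tests are fast.
Example~\ref{ex:uunifast} satisfies (L3) whenever $W>4$, $\gamma\le1/4$ and
$\E\gamma>0$ (Lemma~\ref{lem:example}).

\subsection{Rounding}\label{sec:round}

A \emph{rounding} of a system with slack $\eps$ is obtained by multiplying each
parameter by a factor in $[1-\eps^2,1+\eps^2]$ and changing the unit of time.
Schedulability is monotone in every parameter. Hence a rounding is schedulable if
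the original system is schedulable with all wcets multiplied by
$(1+\eps^2)/(1-\eps^2)$. It is unschedulable if the original system is
unschedulable with all wcets divided by that factor.

With high probability all $c_i$ and $f_i$ lie in $[n^{-2},n]$. The systems in
Section~\ref{sec:impl} then have roundings to integers with $O(\log(1/\eps))$
bits. These can be computed in polynomial time from the leading digits of the
triples, since only elementary functions and a bisection are involved. Whenever a
test is run on a random system, its input is such a rounding.

An \emph{efficient predicate} $A$ is a sequence of Boolean circuits of size
$n^{O(1)}$ that read the first $n^{O(1)}$ binary digits of the numbers
$c_i,f_i,\gamma_i$. A polynomial-time test composed with the rounding is an
efficient predicate. Randomized tests are covered by fixing their coins.

\section{Background}\label{sec:back}

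\subsection{Learning with errors}

Let $q$ be a prime, and let $\chi$ be the law of a centered Gaussian of variance
$d$, rounded to the nearest integer. Draw a secret $\mathbf s$ from $\chi^d$. An
\emph{LWE sample} is a pair $(\mathbf a,\mathbf a\cdot\mathbf s+e\bmod q)$, where
$\mathbf a$ is uniform in $\Z_q^d$ and $e$ is drawn from $\chi$.

The \emph{LWE assumption} is the following. Fix an integer $a\ge2$, and let $q$ be
the least prime with $q\ge d^a$. Then circuits of size $d^{O(1)}$ distinguish
$d^{O(1)}$ LWE samples from uniform samples with advantage tending to zero as
$d\to\infty$. The \emph{strong LWE assumption} says the same for circuits of size
$2^{o(d)}$.

If the LWE assumption fails, then for infinitely many $d$, polynomial-size quantum
circuits approximate the length of a shortest nonzero vector of \emph{every}
$d$-dimensional lattice within a polynomial factor. This follows from
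\citet[Thm.~1.1 and Sec.~4]{Regev09}, together with the reduction from uniform
secrets to secrets drawn from $\chi^d$ \citep[Lem.~2]{ACPS09}.

We use $k$ independent secrets at once, with samples
$(\mathbf a,z_1,\dots,z_k)$, where $z_j=\mathbf a\cdot\mathbf s_j+e_j\bmod q$.
Replacing the labels $z_j$ by uniform ones, one index at a time, shows that this
multiplies the advantage by at most $k$.

\subsection{Three classical results}

\begin{thm}[Ballot theorem; {\citealp[Sec.~13]{Takacs67}}]\label{thm:ballot}
  Let $c_1,\dots,c_m,\nu,u>0$, and let $\tau_1,\dots,\tau_m$ be independent and
  uniform on $(0,u]$. The probability that $\sum_{i:\tau_i\le v}c_i<\nu v$ for all
  $v\in(0,u]$ is $\max\{0,1-\sum_ic_i/(\nu u)\}$.
\end{thm}

\begin{thm}[{\citealp[Prop.~2]{CS10}}]\label{thm:logconcave}
  If log-concave probability densities converge in distribution to the standard
  Gaussian, then they converge uniformly to its density.
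\end{thm}

\begin{thm}[Erd\H{o}s--Tur\'an--Koksma; {\citealp[Thm.~1.21]{DT97}}]\label{thm:etk}
  For a random vector $X\in\T^k$, a product of arcs $B$, and $H\ge1$,
  \[
    |\Pr(X\in B)-\vol B|=O_k\Bigl(\frac1H+\sum_{\xi\in\Z^k,\ 0<|\xi|_\infty\le H}
    \frac{|\E e^{2\pi\mathrm i\,\xi\cdot X}|}{\prod_j\max\{1,|\xi_j|\}}\Bigr).
  \]
\end{thm}

The last result is usually stated for finite point sets. The version above
follows by applying it to a growing sample of independent copies of $X$.

\subsection{Exponential tilting}\label{sec:tilt}

Given $c_1,\dots,c_n$ and $\theta>0$, let $\Q$ be the law of a vector
$\psi\in\T^n$ whose coordinates are independent with densities
\[
  \rho_i(x)=\frac{\theta c_i\,e^{-\theta c_ix}}{1-e^{-\theta c_i}},\qquad 0\le x\le 1 .
\]
The mean and variance of $c_i\psi_i$ under $\Q$ are
\[
  m_i=\frac1\theta-\frac{c_i}{e^{\theta c_i}-1},\qquad
  \sigma_i^2=\frac1{\theta^2}-\frac{c_i^2e^{\theta c_i}}{(e^{\theta c_i}-1)^2}.
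\]
Our formulas use the following functions of $\theta$:
\begin{equation}\label{eq:defs}
  \begin{aligned}
    \ell&=\sum_im_i, & I&=-\theta\ell+\sum_i\ln\frac{\theta c_i}{1-e^{-\theta c_i}},\\
    \sigma^2&=\sum_i\sigma_i^2,\qquad & \mu&=\frac{\sum_ic_if_im_i}{\nu\sigma\sqrt{2\pi}} .
  \end{aligned}
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:tilt}
  \prod_i\rho_i(\psi_i)=e^{I-\theta(c\cdot\psi-\ell)},\quad
  \rho_i(1)=1-\theta m_i,\quad
  \frac{d\ell}{d\theta}=-\sigma^2,\quad \frac{dI}{d\theta}=\theta\sigma^2 .
\end{equation}
As $\theta$ grows from $0$ to $\infty$, $\ell$ decreases from $\sum_ic_i/2$ to $0$,
and $I$ increases from $0$ to $\infty$. The contribution of task $i$ to $I$ is a
nonnegative, increasing, unbounded function of $\theta c_i$.

\section{The Random Kernel}\label{sec:kernel}

The kernel compares a sum of ceiling functions with $t$. Since
$\lceil x\rceil=x+\fr{-x}$, it also compares a sum of sawtooth functions with a
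line. Given offsets $o_i$, define the \emph{phases} $X(t)\in\T^n$ and their
weighted sum by
\[
  X_i(t)=\fr{o_i-tf_i},\qquad S(t)=\sum_ic_iX_i(t).
\]
With $o_i=0$, the inequality in \eqref{eq:R} is equivalent to
\begin{equation}\label{eq:fp}
  S(t)\le\frac{\nu}{1-\eps}\,(\eps t-C_{n+1}).
\end{equation}
For EDF we reverse time, as \citet{Singh} does. With $o_i=\gamma_i$ and $t<0$, the
inequality $\dbf(-t)>-t$ is equivalent to
\begin{equation}\label{eq:edf}
  S(t)<\sum_ic_i\gamma_i+\frac{\nu\eps}{1-\eps}\,t .
\end{equation}
In both cases we ask whether $S$ drops below a slowly rising line.

\subsection{Profiles and the main theorem}

Only the trailing digits of the $f_i$ need to be random. Let $M=n^4$. A
\emph{profile} consists of numbers $c_i>0$, $o_i\in\R$ and $\bar f_i\in M^{-1}\Z$
for $i\in[n]$. For the rest of this section the profile is fixed, and the $f_i$
are independent and uniform on their \emph{cells} $[\bar f_i,\bar f_i+1/M)$. We
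write $\bar\nu$ and $\bar\mu$ for $\nu$ and $\mu$ evaluated at $\bar f$. The profile
is \emph{$K$-regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item all $c_i$ and $\bar f_i$ lie in $[n^{-2},(\ln n)^2]$, and $\sum_ic_i^2\le Kn$;
\item there is a set $G\subseteq[n]$ with $c_i,\bar f_i\in[1/K,K]$ for $i\in G$ and
  \[
    \sum_{i\in G}\E\|uf_i\|^2\ge\frac nK\min\{1,u^2\}\qquad\text{for all }u\in\R .
  \]
\end{enumerate}
Condition (R2) excludes periods that nearly share a common multiple. Every task
law is, up to a vanishing error, a mixture of regular profiles
(Lemma~\ref{lem:profile}).

\begin{thm}\label{thm:main}
  Fix $K,\kappa,\lambda>0$. For each $n$, let a $K$-regular profile and real
  numbers $\theta,\eta>0$, $b$, $y$ be given. Put $r=\theta\bar\nu\bar\mu e^{-I}$,
  and suppose that
  \[
    \theta\le K,\quad I\ge n^\kappa,\quad |y|\le\ln n,\quad |b|\le e^{Kn},\quad
    \frac{re^y}{\theta\eta}\to\lambda .
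  \]
  Let $\cE$ be the event that $S(t)\le\ell+y/\theta-\eta(b-t)$ for some $t\le b$
  with $|t|\ge2n^5$. Then $\Pr(\cE^c)\to e^{-\lambda}$. Under the LWE assumption,
  every efficient predicate $A$ satisfies
  \[
    \Pr(A=1,\ \cE^c)-e^{-\lambda}\Pr(A=1)\to0 .
  \]
  Under the strong LWE assumption, $A$ may have size $\exp(o(I/\ln n))$.
\end{thm}

The proof occupies the rest of the section. Throughout, $n$ is large, and implied
constants may depend on $K,\kappa,\lambda$ and on a fixed integer $k$.

By (R2), $|G|=\Omega(n)$. For $i\in G$, the density $\rho_i$ and the numbers $m_i$
and $\sigma_i$ are all $\Theta(1)$. Also $\sigma_i\le c_i$ for all $i$. Hence
$\sum_ic_i$ and $\sigma^2$ are $\Theta(n)$, and \eqref{eq:tilt} gives
$I=\Theta(n\theta^2)$. Both $\bar\nu$ and $\sum_ic_i\bar f_im_i$ lie between
$\Omega(n)$ and $n^{1+o(1)}$. It follows that
\begin{equation}\label{eq:sizes}
  \bar\mu=n^{-1/2+o(1)},\qquad r=e^{-I+O(\ln n)},\qquad\theta\eta=e^{-I+O(\ln n)}.
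\end{equation}
We put $\delta=n^{-1/2}$, $w=1/\lceil I^{1/4}\rceil$ and
$x(t)=y-\theta\eta(b-t)$. The line in the theorem is then $\ell+x(t)/\theta$.

\subsection{Solutions in a short window}

For $0<h\le w$, define
\[
  \cG_h(x)=\Bigl\{\varphi\in\T^n:\ \sum_ic_i\fr{\varphi_i-u\bar f_i}\le\ell+x/\theta
  \text{ for some }u\in[0,h]\Bigr\}.
\]
The fractional part is discontinuous, but $\fr{x+\zeta}\le\fr x+\zeta$ for all
$\zeta\ge0$. This has two consequences. The first is
\begin{equation}\label{eq:shift}
  \cG_h(x)+[0,n^{-2}]^n\subseteq\cG_h(x+\delta/2).
\end{equation}
For the second, round $u$ down to a multiple of $n^{-2}$, which raises the sum by
at most $\bar\nu n^{-2}$. By \eqref{eq:tilt}, every $\varphi\in\cG_h(x)$ therefore
satisfies
\begin{equation}\label{eq:grid}
  \prod_i\rho_i(\fr{\varphi_i-u\bar f_i})\ge e^{I-x-1}
  \quad\text{for some }u\in n^{-2}\Z\cap[0,h].
\end{equation}
Markov's inequality now gives $\vol\cG_h(x)\le n^2e^{x+1-I}$ for all $x$. We also
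need the exact asymptotics.

\begin{lem}\label{lem:window}
  Uniformly for $w/2\le h\le w$ and $|x|\le2(\ln n)^2$,
  \[
    \vol\cG_h(x)=(1+o(1))\,hre^x .
  \]
\end{lem}

\begin{proof}
  Let $\varphi$ be uniform in $\T^n$, and let
  $s(u)=\sum_ic_i\fr{\varphi_i-u\bar f_i}$. This function is left-continuous. It
  has slope $-\bar\nu$ between its jumps, and all jumps are upward.

  \emph{Records.} For $\psi\in\T^n$ put $\tau_i=(1-\psi_i)/\bar f_i$. If
  $\psi=\varphi-u\bar f$ in $\T^n$ and $0<v\le u\le h$, then, since $h\bar f_i<1$,
  \[
    s(u-v)=s(u)+\bar\nu v-\sum_{i:\tau_i\le v}c_i .
  \]
  So $s(u)$ is smaller than all values of $s$ on $[0,u)$ exactly when $\psi$ lies in
  \[
    N_u=\Bigl\{\psi:\sum_{i:\tau_i\le v}c_i<\bar\nu v\text{ for all }v\in(0,u]\Bigr\}.
  \]
  The running minimum of $s$ is continuous. It decreases at rate $\bar\nu$ at these
  record times and is constant elsewhere. Since $\varphi-u\bar f$ is uniform,
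  every interval $\Delta$ satisfies
  \begin{equation}\label{eq:rice}
    \int_\Delta\Pr\bigl(\min_{[0,h]}s\le L<s(0)\bigr)\,dL
    =\bar\nu\int_0^h\vol\{\psi\in N_u:c\cdot\psi\in\Delta\}\,du .
  \end{equation}
  Let $\Delta$ have length $|\Delta|=1/n$ and one end at $\ell+x/\theta$. By
  \eqref{eq:tilt}, the volume on the right is
  $(1+o(1))e^{x-I}\,\Q(N_u,\ c\cdot\psi\in\Delta)$.

  \emph{Separating the two conditions.} Let $J=\{i:\tau_i\le h\}$, and let $\cF$ be
  generated by $J$ and $(\psi_i)_{i\in J}$. Then $N_u$ is $\cF$-measurable. Since
  $\rho_i$ is decreasing, $\Q(i\in J)\le h\bar f_i$. The variables
  $\E_\Q[c_i\psi_i\mid\cF]-m_i$ are independent and centered. They are bounded by
  $c_i$ and have variance at most $2c_i^2h\bar f_i$. We have
  $\Omega(n^{-1/4})\le h\le n^{-\kappa/4}$. So Bernstein's inequality shows that,
  outside an event of $\Q$-probability $n^{-\omega(1)}$,
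  \[
    |J|\le n\sqrt h\qquad\text{and}\qquad
    |\E_\Q[c\cdot\psi\mid\cF]-\ell|\le\sqrt n\,h^{1/4}.
  \]
  Suppose that these bounds hold. Given $\cF$, the $\psi_i$ with $i\notin J$ are
  independent with log-concave densities, and the variance of $c_i\psi_i$ is
  $\sigma_i^2+O(c_i^2h\bar f_i)$. Thus, $(c\cdot\psi-\ell)/\sigma$ has conditional
  mean $o(1)$ and conditional variance $1+o(1)$. It is a sum of independent,
  uniformly small terms, and its conditional density is log-concave. By the
  central limit theorem and Theorem~\ref{thm:logconcave}, this density is
  uniformly within $o(1)$ of the Gaussian density. As $x/(\theta\sigma)\to0$, we get
  \begin{equation}\label{eq:decouple}
    \Q(N_u,\ c\cdot\psi\in\Delta)
    =(1+o(1))\frac{|\Delta|}{\sigma\sqrt{2\pi}}\,\Q(N_u)\pm n^{-\omega(1)} .
  \end{equation}

  \emph{The probability of a record.} Put $\beta=h\max_ic_i\bar f_i=n^{-\Omega(1)}$.
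  Condition on the set $J_u=\{i:\tau_i\le u\}$, and let $V=\sum_{i\in J_u}c_i$. The
  $\tau_i$ with $i\in J_u$ are independent, and their densities are within a factor
  $e^{\theta\beta}$ of the uniform density on $(0,u]$. Coupling by quantiles puts
  each of them within a factor $e^{\theta\beta}$ of a uniform variable. The event
  $N_u$ says that $\sum_{i\in B}c_i<\bar\nu\max_{i\in B}\tau_i$ for every nonempty
  $B\subseteq J_u$. It therefore lies between the corresponding events for the
  uniform variables with slopes $\bar\nu e^{\pm\theta\beta}$. By
  Theorem~\ref{thm:ballot}, $\Q(N_u)$ lies between the two numbers
  \[
    \E_\Q\max\{0,\ 1-e^{\pm\theta\beta}V/(\bar\nu u)\}.
  \]
  Put $\theta_*=\theta\sum_ic_i\bar f_im_i/\bar\nu$, so that
  $\theta_*\ge\theta n^{-o(1)}$. By \eqref{eq:tilt},
  $\Q(\tau_i\le u)=u\bar f_i(1-\theta m_i)e^{O(\theta\beta)}$. Hence $V/(\bar\nu u)$
  has mean $1-\theta_*+O(\theta\beta)$ and standard deviation at most
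  $n^{o(1)}(nu)^{-1/2}$. Integrating, and using $hn\theta^2=\Theta(I^{3/4})$, we get
  \begin{equation}\label{eq:record}
    \int_0^h\Q(N_u)\,du=h\theta_*+O(h\theta\beta)\pm n^{o(1)}\sqrt{h/n}
    =(1+o(1))h\theta_* .
  \end{equation}

  \emph{Conclusion.} We have $r=\bar\nu\theta_*e^{-I}/(\sigma\sqrt{2\pi})$. So, by
  \eqref{eq:decouple} and \eqref{eq:record}, the value of \eqref{eq:rice} is
  $(1+o(1))|\Delta|hre^x$. Theorem~\ref{thm:logconcave} also shows that the density
  of $c\cdot\psi$ under $\Q$ is $O(1/\sigma)$. For $L\in\Delta$, \eqref{eq:tilt} then
  gives
  \[
    \Pr(s(0)\le L)=O\bigl(e^{x-I}/(\theta\sigma)\bigr)=o(hre^x).
  \]
  Thus, the average of $\Pr(\min_{[0,h]}s\le L)$ over $L\in\Delta$ is
  $(1+o(1))hre^x$. This probability is monotone in $L$, and $\Delta$ may be taken on
  either side of $\ell+x/\theta$.
\end{proof}

\subsection{Blocks}

From now on $h=w-I^{-1/3}$, so that $h/w\to1$. Define
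\[
  \cJ=\{t\in w\Z:\ t+w\le b,\ x(t)\ge-(\ln n)^2,\ |t|\ge Me^{\sqrt I}\}.
\]
A time $t\in\cJ$ is a \emph{hit} if $X(t)\in\cG_h(x(t))$. Let $Z$ be the number of
hits, and put $p_t=wre^{x(t)}$. From \eqref{eq:sizes} and a geometric sum,
\begin{equation}\label{eq:weights}
  |\cJ|\le n^{O(1)}e^I,\qquad \max_{t\in\cJ}p_t\le n^{O(1)}e^{-I},\qquad
  \sum_{t\in\cJ}p_t\to\lambda .
\end{equation}

\begin{lem}\label{lem:blocks}
  The events $\cE$ and $\{Z>0\}$ differ by an event of probability $o(1)$.
\end{lem}

\begin{proof}
  Suppose that $\cE$ has a witness $t+u$, with $t\in w\Z$ and $0\le u<w$. Since
  $X(t)-u\bar f=X(t+u)+u(f-\bar f)$ and $0\le f_i-\bar f_i\le1/M$, we have
  $X(t)\in\cG_w(x(t)+\delta)$.

  Conversely, suppose that $t\in\cJ$ and $X(t)\in\cG_h(x(t)-\delta)$, with witness
  $u$. Put $t'=t+u-n^{-2}$. Modulo one,
  \[
    X_i(t')=X_i(t)-u\bar f_i+\bigl(n^{-2}f_i-u(f_i-\bar f_i)\bigr).
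  \]
  By (R1), the last term lies in $[0,n^{-2}f_i]$. Hence
  $S(t')\le\ell+x(t')/\theta$, and $\cE$ holds.

  If $|t|\ge n^5$, then $tf_i$ is uniform on an interval of length at least $n$. So
  $X(t)$ has density at most $(1+1/n)^n\le e$. By Lemma~\ref{lem:window}, the
  probability that $X(t)\in\cG_w(x(t)+\delta)\setminus\cG_h(x(t)-\delta)$ for some
  $t\in\cJ$ is $o(\sum_tp_t)=o(1)$.

  It remains to bound the probability of a witness $t+u$ with $t\notin\cJ$. Each
  such $t$ contributes at most $n^{O(1)}e^{x(t)-I}$. Those with $x(t)<-(\ln n)^2$
  contribute $n^{O(1)}e^{-(\ln n)^2}$ in total, by \eqref{eq:sizes}. There are
  $e^{O(\sqrt I)}$ others, and each contributes at most $n^{O(1)}e^{-I}$.
\end{proof}

\subsection{Arithmetic relations between hits}

The phases at related times, such as $t$ and $2t$, are dependent. Call
$t=(t_1,\dots,t_k)$ \emph{$H$-generic} if $|\xi\cdot t|\ge HM$ for all $\xi\in\Z^k$
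with $0<|\xi|_\infty\le H$. We only use values $H=n^{\omega(1)}$. For such a tuple
and such $\xi$,
\[
  |\E e^{2\pi\mathrm i(\xi\cdot t)f_i}|\le M/|\xi\cdot t|\le1/H .
\]
Theorem~\ref{thm:etk} therefore gives, for every task $i$ and all arcs
$B_1,\dots,B_k$,
\begin{equation}\label{eq:equi}
  \Bigl|\Pr\bigl(X_i(t_j)\in B_j\text{ for all }j\bigr)-\prod_j\vol B_j\Bigr|
  \le H^{-1/2}.
\end{equation}

Put $H_k=\exp(3^{-k}\sqrt I)$. Let $Z_k$ be the number of $H_k$-generic ordered
$k$-tuples of hits. Then $Z_0=1$ and $Z_1=Z$. Let $R_k$ be the number of tuples
$(t_0,t_1,\dots,t_k)$ of distinct hits that are not $H_{k+1}$-generic although
$(t_1,\dots,t_k)$ is $H_k$-generic.

\begin{lem}\label{lem:resonance}
  For every fixed $k\ge1$, $\E R_k\to0$.
\end{lem}

\begin{proof}
  Write $H=H_{k+1}$, so that $H_k=H^3$. Consider distinct times in $\cJ$ with the
  two stated properties. There is a nonzero $\xi$ with $|\xi|_\infty\le H$ and
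  $|\sum_{j=0}^k\xi_jt_j|<HM$. We have $\xi_0\ne0$, because $(t_1,\dots,t_k)$ is
  generic. Since $|t_0|\ge HM$, another coefficient is nonzero too. By symmetry,
  and at the cost of a factor $k$, assume that $\xi_1\ne0$.

  We claim that $(t_0,t_2,\dots,t_k)$ is $H$-generic. Otherwise it has a similar
  relation $\xi'$, again with $\xi'_0\ne0$. The vector $\xi_0'\xi-\xi_0\xi'$
  involves $t_1$ but not $t_0$. Its entries are at most $2H^2\le H^3$ in absolute
  value, and its product with the times is less than $H^3M$ in absolute value.
  This contradicts the genericity of $(t_1,\dots,t_k)$.

  Suppose that all $t_j$ are hits. By \eqref{eq:grid}, there are
  $u_j\in n^{-2}\Z\cap[0,h]$ such that the variables
  $Y_{ij}=\fr{X_i(t_j)-u_j\bar f_i}$ satisfy $\prod_i\rho_i(Y_{ij})\ge e^{I-y-1}$ for
  every $j$. Fix the $u_j$, for which there are $n^{O(1)}$ choices. Put
  $P_i=\prod_{j=2}^k\rho_i(Y_{ij})$. By Markov's inequality and the independence of
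  the tasks, the probability of these $k+1$ inequalities is at most
  \begin{equation}\label{eq:hellinger}
    e^{-k(I-y-1)}\prod_i\E\Bigl[P_i\sqrt{\rho_i(Y_{i0})\rho_i(Y_{i1})}\Bigr].
  \end{equation}
  The $i$-th expectation equals
  \[
    \tfrac12\E[P_i\rho_i(Y_{i0})]+\tfrac12\E[P_i\rho_i(Y_{i1})]
    -\tfrac12\E\Bigl[P_i\bigl(\sqrt{\rho_i(Y_{i0})}-\sqrt{\rho_i(Y_{i1})}\bigr)^2\Bigr].
  \]
  Each of the first two expectations involves only an $H$-generic tuple. The
  superlevel sets of $\rho_i$ are arcs, and $\rho_i\le n$. So, by \eqref{eq:equi},
  each is at most $1+n^kH^{-1/2}$.

  For $i\in G$, we have $P_i=\Omega(1)$, and the derivative of $\sqrt{\rho_i}$ is at
  most $-\Omega(\theta)$. Put $u=t_1-t_0+u_1-u_0$. Modulo one, $Y_{i0}-Y_{i1}$ is
  within $1/M$ of $uf_i$. Hence the third expectation is at least
  $\Omega(\theta^2)(\E\|uf_i\|^2-1/M)$. By (R2) and $I=\Theta(n\theta^2)$, the bound
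  \eqref{eq:hellinger} is at most
  \[
    n^{O(1)}e^{-kI}\exp\bigl(-\Omega(I\min\{1,u^2\})\bigr).
  \]

  There are at most $n^{O(1)}e^{kI}$ choices of $(t_1,\dots,t_k)$. For each, there
  are $O(1/w)$ choices of $t_0$ with $|t_0-t_1|\le2$, and these have
  $|u|\ge w-h=I^{-1/3}$. All other choices have $|u|\ge1$. The relation $\xi$ limits
  their number to $(2H+1)^{k+1}(2HM/w+1)=e^{O(\sqrt I)}$. Altogether,
  \[
    \E R_k\le n^{O(1)}\bigl(e^{-\Omega(I^{1/3})}+e^{O(\sqrt I)-\Omega(I)}\bigr)\to0 .
    \qedhere
  \]
\end{proof}

\subsection{Planting solutions}

For $t\in\R^k$ and $\varphi\in(\T^n)^k$, let $\Bx(t,\varphi)$ be the event that
\[
  \fr{X_i(t_j)-\varphi_{ij}}<n^{-2}\qquad\text{for all }i\in[n],\ j\in[k].
\]
If $t$ is $H$-generic, then \eqref{eq:equi} gives
\begin{equation}\label{eq:box}
  \Pr(\Bx(t,\varphi))=(1+o(1))\,n^{-2nk}.
\end{equation}
The next lemma says that an efficient predicate does not notice conditioning on
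this event, provided that the times are shifted by a secret amount. It is the
only place where LWE is used.

\begin{lem}\label{lem:plant}
  Assume LWE. Fix $k$, and let $n^\kappa\le N=O(n)$ and $H=n^{\omega(1)}$. There is
  a random vector $\varsigma\in\Z^k$, independent of $f$, with
  $|\varsigma|_\infty\le e^{N/2}$ and the following property. For $\tau\in\R^k$, let
  $\Gamma_\tau$ be the event that $\tau+\varsigma$ is $H$-generic. For every
  efficient predicate $A$,
  \[
    \E_\varsigma\bigl[\mathbf 1_{\Gamma_\tau}
    \Pr\bigl(A=1\mid\Bx(\tau+\varsigma,\varphi)\bigr)\bigr]
    \ge\Pr(A=1)-\Pr(\Gamma_\tau^c)-o(1),
  \]
  uniformly over all $\varphi$ and all $\tau$ with $n^5\le|\tau_j|\le e^{n^2}$. Under
  the strong LWE assumption, $A$ may have size $\exp(o(N/\ln n))$.
\end{lem}

\begin{proof}
  Take $a=\lceil(4k+8)/\kappa\rceil$ and $d=\lfloor N/(4(a+1)\ln n)\rfloor$. Then
  $n^{\kappa/2}\le d\le n$, the modulus satisfies $n^{2k+4}\le q\le n^{a+1}$, and
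  $q^d\le e^{N/4}$. Draw secrets $\mathbf s_1,\dots,\mathbf s_k$, and put
  \[
    \varsigma_j=M\sum_{l=1}^d\mathbf s_{jl}\,q^{l-1}.
  \]
  A draw from $\chi$ exceeds $d$ in absolute value with probability
  $n^{-\omega(1)}$. If this happens to some entry of a secret, put $\varsigma=0$
  instead. Then $|\varsigma|_\infty\le Mdq^d\le e^{N/2}$.

  We build a distinguisher with $\tau$, $\varphi$ and the profile wired into it. For
  each task $i$ it reads $n^{2k+1}$ fresh samples $(\mathbf a,z_1,\dots,z_k)$, with
  entries represented in $\{0,\dots,q-1\}$. For each sample, it draws $\upsilon$
  uniformly from $[0,1)$ and computes
  \[
    u=\sum_{l=1}^d\mathbf a_lq^{-l}+\upsilon q^{-d},\qquad
    f_i=\bar f_i+\frac uM,\qquad
    \tilde X_j=\Bigl\langle o_i-\tau_jf_i-\frac{z_j}q\Bigr\rangle .
  \]
  This $f_i$ is uniform on its cell. The distinguisher keeps the first $f_i$ for
  which $\fr{\tilde X_j-\varphi_{ij}}<n^{-2}$ for all $j$. It outputs the value of $A$
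  on the kept numbers, or $0$ if some task keeps none.

  \emph{Uniform samples.} Given $f_i$, a sample passes with probability
  $(n^{-2}\pm1/q)^k=n^{-2k}(1+O(n^{-2}))$. So every task keeps a number with high
  probability, and that number is within total variation distance $O(n^{-2})$ of
  uniform on its cell. The output is $1$ with probability $\Pr(A=1)+o(1)$.

  \emph{LWE samples.} Fix secrets with entries at most $d$ in absolute value, such
  that $t=\tau+\varsigma$ is $H$-generic. The number $M\bar f_i$ is an integer, and
  $0\le\fr{q^{l-1}u}-\mathbf a_l/q<1/q$. Hence, modulo one,
  \[
    \varsigma_jf_i=\sum_l\mathbf s_{jl}\fr{q^{l-1}u}
    =\frac{\mathbf a\cdot\mathbf s_j}{q}\pm\frac{d^2}{q}.
  \]
  Thus, $\|\tilde X_j-X_i(t_j)\|\le2d^2/q\le2n^{-2k-2}$, except with probability
  $n^{-\omega(1)}$ over the error. Compare the event that a sample passes with the
  event that $\fr{X_i(t_j)-\varphi_{ij}}<n^{-2}$ for all $j$. By \eqref{eq:equi}, the
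  latter has probability $(1+o(1))n^{-2k}$. The two differ only if an error is large
  or some $X_i(t_j)$ is within $2n^{-2k-2}$ of an end of its arc. By
  \eqref{eq:equi} again, this has probability $O(n^{-2k-2})$. The conditional laws
  of $f_i$ given the two events are therefore within distance $O(n^{-2})$.

  Given the secrets, the tasks are independent. So the kept vector is within
  distance $O(1/n)$ of the law of $f$ given $\Bx(t,\varphi)$. Averaging over the
  secrets, the output is $1$ with probability at most
  \[
    \E_\varsigma\bigl[\mathbf 1_{\Gamma_\tau}
    \Pr\bigl(A=1\mid\Bx(\tau+\varsigma,\varphi)\bigr)\bigr]+\Pr(\Gamma_\tau^c)+o(1).
  \]

  \emph{Size.} For each sample, $f_i$ has density $M$ and $\fr{o_i-\tau_jf_i}$ has
  density at most $2$, while $z_j$ takes only $q$ values. Working with $n^{O(1)}$
  bits of precision therefore changes a comparison, or a digit read by $A$, with
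  probability $o(1)$. The distinguisher uses $d^{O(1)}$ samples and $d^{O(1)}$ gates
  besides those of $A$, and its coins can be fixed. By the assumption, its
  advantage is $o(1)$. This bound is uniform, since we may wire in the worst $\tau$
  and $\varphi$.
\end{proof}

\subsection{Counting the hits}

\begin{lem}\label{lem:moments}
  For every fixed $k$, $\E Z_k\to\lambda^k$. For $A$ as in
  Theorem~\ref{thm:main}, under the corresponding assumption,
  $\E[AZ_k]=\lambda^k\E A+o(1)$.
\end{lem}

\begin{proof}
  The case $k=0$ is trivial. Let $k\ge1$, and let ``generic'' mean $H_k$-generic.
  Give $\tau\in\cJ^k$ the weight $p_\tau=\prod_jp_{\tau_j}$. The total weight tends to
  $\lambda^k$.

  Fix $\varsigma\in\Z^k$ with $|\varsigma|_\infty\le e^{I/2}$. As $1/w$ is an integer,
  $\tau+\varsigma\in(w\Z)^k$. We claim that
  \begin{equation}\label{eq:bad}
    \sum\{p_\tau:\ \tau+\varsigma\text{ is not generic or not in }\cJ^k\}=o(1),
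  \end{equation}
  uniformly in $\varsigma$. There are $e^{O(\sqrt I)}$ possible relations. Each
  leaves $e^{O(\sqrt I)}$ values for one coordinate once the others are fixed. Also,
  $\cJ$ consists of at most two intervals of $w\Z$, so only $O(e^{I/2}/w)$ of its
  points are shifted out of it. Now \eqref{eq:bad} follows from
  \eqref{eq:weights}.

  For sets $\cA_1,\dots,\cA_k\subseteq\T^n$, and $\zeta$ uniform in $[0,n^{-2})^n$,
  \begin{equation}\label{eq:smooth}
    n^{2nk}\int_{\cA_1\times\dots\times\cA_k}\mathbf 1_{\Bx(t,\varphi)}\,d\varphi
    =\prod_j\Pr\nolimits_\zeta\bigl(X(t_j)-\zeta\in\cA_j\bigr).
  \end{equation}
  By \eqref{eq:shift}, this is at most the indicator that all $t_j$ are hits if
  $\cA_j\subseteq\cG_h(x(t_j)-\delta/2)$. It is at least that indicator if
  $\cA_j=\cG_h(x(t_j)+\delta/2)-n^{-2}(1,\dots,1)$. Take expectations, and use
  \eqref{eq:box} and Lemma~\ref{lem:window}. A generic $t\in\cJ^k$ thus consists of
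  hits with probability $(1+o(1))p_t$. Together with \eqref{eq:bad} for
  $\varsigma=0$, this gives $\E Z_k\to\lambda^k$.

  Now take $\varsigma$ from Lemma~\ref{lem:plant}, with $N=I$ and $H=H_k$. For
  $\tau\in\cJ^k$, put $\cA(\tau)=\prod_j\cG_h(x(\tau_j)-\delta)$. This set has volume
  $(1+o(1))p_\tau$ and does not depend on $\varsigma$. By \eqref{eq:sizes},
  $|x(\tau_j+\varsigma_j)-x(\tau_j)|\le\theta\eta e^{I/2}\le\delta/2$. So $\cA(\tau)$
  can be used for the lower bound in \eqref{eq:smooth} at $t=\tau+\varsigma$. Let
  $\Gamma'_\tau$ be the event that $\tau+\varsigma$ is generic and lies in $\cJ^k$.
  For each value of $\varsigma$, the map $\tau\mapsto\tau+\varsigma$ is injective.
  Summing over $\tau$ and averaging over $\varsigma$ gives
  \[
    \E[AZ_k]\ge(1-o(1))\sum_{\tau\in\cJ^k}\int_{\cA(\tau)}
    \E_\varsigma\bigl[\mathbf 1_{\Gamma'_\tau}
    \Pr\bigl(A=1\mid\Bx(\tau+\varsigma,\varphi)\bigr)\bigr]\,d\varphi .
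  \]
  By Lemma~\ref{lem:plant}, the integrand is at least
  $\E A-2(1-\Pr(\Gamma'_\tau))-o(1)$. With \eqref{eq:bad}, this gives
  $\E[AZ_k]\ge\lambda^k\E A-o(1)$. The same bound holds for $1-A$. Since
  $\E Z_k\to\lambda^k$, both bounds are equalities up to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $A$ be the constant $1$, which needs no assumption, or a predicate as in the
  theorem. By the definitions, for $k\ge1$,
  \begin{equation}\label{eq:extend}
    Z_k\,(Z-k)\le Z_{k+1}+R_k .
  \end{equation}
  Write $(Z)_k=Z(Z-1)\cdots(Z-k+1)$. Generic tuples have distinct entries, so
  $Z_k\le(Z)_k$. By Lemma~\ref{lem:resonance}, $R_1=\dots=R_{k-1}=0$ with high
  probability. In that case, \eqref{eq:extend} and induction give $Z_k=(Z)_k$.

  By \eqref{eq:extend} and Lemmas~\ref{lem:resonance} and~\ref{lem:moments},
  $\E[Z_kZ]=O(1)$. So $\E[Z_k\mathbf 1_{Z>m}]=O(1/m)$ for every fixed $m$. Using
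  Lemma~\ref{lem:moments} again,
  \[
    \E\bigl[A\,(Z)_k\mathbf 1_{Z\le m}\bigr]=\lambda^k\E A+O_k(1/m)+o(1).
  \]
  Bonferroni's inequalities state that
  \[
    \Bigl|\mathbf 1_{Z=0}-\sum_{j<k}(-1)^j(Z)_j/j!\Bigr|\le(Z)_k/k! .
  \]
  Multiply by $A\mathbf 1_{Z\le m}$ and take expectations. Letting $n$, then $m$, and
  then $k$ tend to infinity gives $\E[A\mathbf 1_{Z=0}]-e^{-\lambda}\E A\to0$.
  Lemma~\ref{lem:blocks} completes the proof.
\end{proof}

\section{Implications for FP and EDF schedulability}\label{sec:impl}

We return to random systems drawn from a task law. By Lemma~\ref{lem:profile}, we
may generate them by first drawing a profile, which is regular with high
probability, and then drawing each $f_i$ uniformly from its cell.
Theorem~\ref{thm:main} holds for every sequence of regular profiles, so its
convergence is uniform and can be averaged over the profile. By (R1), the ratios
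$\nu/\bar\nu$ and $\mu/\bar\mu$ are $1+O(n^{-2})$.

We also use the following observation. Suppose that $\cE^-\subseteq\cE^+$ are two
events covered by Theorem~\ref{thm:main} with the same $\lambda$. Then
$\Pr(\cE^+\setminus\cE^-)\to0$, so the conclusions hold for every event between
them.

For EDF, let $\eps^*$ be the least slack at which the random system is
schedulable. Thus, $1-\eps^*$ is its breakdown utilization.

\begin{thm}\label{thm:edf}
  Fix $\lambda>0$ and a task law that satisfies (L3). With high probability, the
  equation $\ell=\sum_ic_i\gamma_i$ has a unique solution $\theta>0$, and at this
  solution
  \[
    \Lambda=\mu e^{-I}
  \]
  is $e^{-\Theta(n)}$. Let $F$ be the event that the random system with slack
  $\Lambda/\lambda$ is EDF-schedulable.
  \begin{enumerate}
  \item $\Pr(F)\to e^{-\lambda}$. Thus, $\Lambda/\eps^*$ converges in distribution to
    an exponential variable with mean one. With high probability, rounding does
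    not change the answer.
  \item Under the LWE assumption, $\Pr(A=1,\ F)-e^{-\lambda}\Pr(A=1)\to0$ for every
    efficient predicate $A$. Under the strong LWE assumption, $A$ may have size
    $2^{o(n/\ln n)}$.
  \end{enumerate}
\end{thm}

\begin{proof}
  By (L3) and Lemma~\ref{lem:early}, $0<\E[c\gamma]<\E[c]/2$. The law of large
  numbers, applied to $\ell$ at a small and at a large constant value of $\theta$,
  shows that the solution lies between these constants with high probability. So
  $I=\Theta(n)$ and $\Lambda=e^{-\Theta(n)}$. Note that $\theta$ depends only on the
  profile.

  By Lemma~\ref{lem:early}, we may ignore deadline misses before time $2n^5$. By
  \eqref{eq:edf}, a later miss is a time $t\le-2n^5$ with
  $S(t)<\ell+\nu\eps t/(1-\eps)$. For $\eps=\Lambda/\lambda$, the slope
  $\nu\eps/(1-\eps)$ lies strictly between the two numbers
  $(1\pm1/n)\,r/(\theta\lambda)$. This remains true if all wcets are multiplied by
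  $1+O(\eps^2)$, which covers the roundings (Section~\ref{sec:round}). Apply
  Theorem~\ref{thm:main} with $b=y=0$ and these two values of $\eta$.
\end{proof}

\begin{thm}\label{thm:fp}
  Fix $\lambda>0$, $\kappa\in(0,1)$ and a task law. Let $\eps$ and $C_{n+1}$ be
  functions of $n$ with $e^{-n/\kappa}\le\eps\le e^{-n^\kappa}$ and
  $\kappa/n\le C_{n+1}\le1/\kappa$. For the random system with slack $\eps$, let
  $\theta$ solve $I=\ln(1/\eps)$, and put
  \[
    D_{n+1}=\frac1\eps\left(C_{n+1}+\frac{1-\eps}{\nu}
      \Bigl(\ell+\frac{\ln(\lambda/\mu)}{\theta}\Bigr)\right).
  \]
  Let $F$ be the event that $R>D_{n+1}$.
  \begin{enumerate}
  \item $\Pr(F)\to e^{-\lambda}$. With high probability, rounding does not change
    the answer.
  \item Under the LWE assumption, $\Pr(A=1,\ F)-e^{-\lambda}\Pr(A=1)\to0$ for every
    efficient predicate $A$. Under the strong LWE assumption, $A$ may have size
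    $(1/\eps)^{o(1/\ln n)}$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Again $\theta$ depends only on the profile. It is $O(1)$, because for a large
  enough constant $\theta$ the tasks in $G$ alone make $I$ exceed $n/\kappa$.

  Let $L(t)$ be the right side of \eqref{eq:fp}, and let $\bar L(t)$ be the same
  expression with $\bar\nu$ in place of $\nu$. Put $\bar y=\ln(\lambda/\bar\mu)$,
  which is $(1/2+o(1))\ln n$. Define $b^\pm$ by
  $\bar L(b^\pm)=\ell+(\bar y\pm\delta)/\theta$. For $0\le t\le b^+$, we have
  $|\bar L(t)|\le n^{1+o(1)}$, and hence $|L(t)-\bar L(t)|\le n^{-1+o(1)}$. Also
  $b^-\le D_{n+1}\le b^+$. Let $\cE^\pm$ be the event that
  $S(t)\le\bar L(t)\pm\delta/\theta$ for some $t\le b^\pm$ with $|t|\ge2n^5$. Since
  $S\ge0$, a witness for $\cE^-$ is positive, and $R\ge C_{n+1}/\eps\ge2n^5$.
  Therefore
  \[
    \cE^-\subseteq\{R\le D_{n+1}\}\subseteq\cE^+ .
  \]
  Multiplying all wcets by $1+O(\eps^2)$ changes $L$ by at most $n^{O(1)}\eps$ on
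  $[0,b^+]$, so the inclusions also hold for the roundings. Apply
  Theorem~\ref{thm:main} with $b=b^\pm$, $y=\bar y\pm2\delta$ and
  $\eta=\bar\nu\eps/(1-\eps)$. Here
  $re^y/(\theta\eta)=(1-\eps)\bar\mu e^y\to\lambda$.
\end{proof}

Since $D_{n+1}$ is affine in $\ln\lambda$, part (1) is a Gumbel limit law for $R$.
Taking $\lambda=\ln2$ in either theorem gives a generator of hard instances. The
EDF version is listed as Algorithm~\ref{alg:gen}.

\begin{algorithm}[t]
  \caption{Generate an EDF system at the threshold.}\label{alg:gen}
  \begin{algorithmic}[1]
    \State Draw $(c_i,f_i,\gamma_i)$ for $i\in[n]$ from a task law satisfying (L3).
    \State Find $\theta>0$ with $\sum_im_i=\sum_ic_i\gamma_i$ by bisection.
    \State Compute $I$ and $\mu$ from \eqref{eq:defs}, and set
      $\eps\gets\mu e^{-I}/\ln2$.
    \State Set $T_i\gets1/f_i$, $D_i\gets(1-\gamma_i)T_i$ and
      $C_i\gets(1-\eps)c_i/\nu$.
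    \State \Return an integral rounding of $(C,D,T)$.
  \end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:coin}
  Assume LWE.
  \begin{enumerate}
  \item For $\lambda=\ln2$, every polynomial-time test decides the instances of
    Theorem~\ref{thm:edf}, and those of Theorem~\ref{thm:fp}, correctly with
    probability $1/2+o(1)$.
  \item For a task law satisfying (L3), every polynomial-time algorithm computes
    $\eps^*$ within a factor $1+o(1)$ with probability $o(1)$.
  \end{enumerate}
\end{cor}

\begin{proof}
  For (1), let $A=1$ mean that the test predicts $F$. Then
  \[
    \Pr(A=1,F)+\Pr(A=0,F^c)=\tfrac12\Pr(A=1)+\tfrac12\Pr(A=0)+o(1).
  \]
  For (2), divide $(0,\infty)$ into $m$ intervals of equal mass under the
  exponential law. Let $\hat\eps$ be the output, and let $A_j$ indicate that
  $\Lambda/\hat\eps$ lies in the $j$-th interval. The limit law is continuous, so up
  to an event of probability $o(1)$, success implies that $\Lambda/\eps^*$ lies in
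  the same interval. By Theorem~\ref{thm:edf}, this has probability
  $\sum_j\Pr(A_j=1)/m+o(1)\le1/m+o(1)$. As $m$ is arbitrary, the claim follows.
\end{proof}

Our last result concerns tests that may fail to answer but never err. Part (2)
bears on the search for better initial values for RTA \citep{SH98,DZB08}. The
classical initial value is $C_{n+1}/\eps$.

\begin{thm}\label{thm:onesided}
  Assume LWE. Fix $\kappa\in(0,1)$ and a task law, and consider the random system
  with slack $\eps=\exp(-n^\kappa)$.
  \begin{enumerate}
  \item If (L3) holds, then the system is EDF-schedulable with high probability.
    Yet every polynomial-time test that accepts only schedulable systems accepts
    it with probability $o(1)$.
  \item Let $C_{n+1}$ be as in Theorem~\ref{thm:fp}, and fix $\alpha>1$. With high
    probability, $R\ge(C_{n+1}+\Omega(1))/\eps$. Yet every polynomial-time algorithm
    that always outputs a lower bound on $R$ outputs at most $\alpha C_{n+1}/\eps$
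    with high probability.
  \end{enumerate}
\end{thm}

\begin{proof}
  The first claim of each part follows from Theorems~\ref{thm:edf}
  and~\ref{thm:fp} by letting $\lambda$ tend to zero. For (2), we use that
  $\ell/\nu=\Theta(1)$ with high probability.

  For the remaining claims, fix a regular profile. Apply Lemma~\ref{lem:plant} with
  $k=1$, $N=n^\kappa$, $H=e^{N/4}$ and $\varphi=0$. On $\Bx(t,0)$, we have
  $S(t)\le n^{-2}\sum_ic_i=O(1/n)$.

  For (1), take $\tau=-2e^{N/2}$, and let $A$ be the test. With high probability,
  the profile has $\sum_ic_i\gamma_i=\Omega(n)$. Then the right side of
  \eqref{eq:edf} at $t=\tau+\varsigma$ is $\Omega(n)$.

  For (2), take $\tau=(1+\alpha)C_{n+1}/(2\eps)$, and let $A$ indicate that the
  output exceeds $\alpha C_{n+1}/\eps$. Then $t=\tau+\varsigma$ equals
  $(1+o(1))\tau$, and the right side of \eqref{eq:fp} at $t$ is $\Omega(1)$.

  In both cases $t$ is always $H$-generic. On $\Bx(t,0)$ it solves the relevant
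  inequality, with a margin that survives rounding. The algorithm never errs, so
  $A=0$ on $\Bx(t,0)$. Lemma~\ref{lem:plant} now gives $\Pr(A=1)=o(1)$.
\end{proof}

When $C_{n+1}=\Theta(1/n)$, which is the order of a typical wcet, the gap in part
(2) is a factor $\Omega(n)$.

\section{Conclusion}

Hard schedulability instances can be generated without gadgets or hidden
solutions. For the task laws studied here, it is enough to draw a task set and
then set one number, the utilization for EDF or the last deadline for FP, by an
explicit formula. The answer is asymptotically a fair coin, and under LWE no
efficient test can predict it. The kernel lets one proof serve both scheduling
policies.

Three questions remain open. We do not know whether deadline misses are hard to
find when the slack is exponentially smaller than $\Lambda$. We do not know whether
the factor $\log n$ between the exponents of our lower bound and of the known
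tests can be removed. Finally, our reduction hides its secret in the trailing
digits of the periods, so periods of polynomial magnitude will need another idea.

\begin{thebibliography}{99}

\bibitem[Ahmadi et~al.(2026)]{Ahmadi26} A.~Ahmadi, K.~Banihashem, I.~Gholami,
  M.~T. Hajiaghayi, and J.~Olkowski. Quiet planting for $k$-SAT, multiple
  solutions of arbitrary geometry. arXiv:2606.15979, 2026.

\bibitem[Aldous(1989)]{Aldous89} D.~Aldous. \emph{Probability Approximations via
  the Poisson Clumping Heuristic}. Springer, 1989.

\bibitem[Altschuler et~al.(2026)]{AAP26} D.~J. Altschuler, R.~Ascoli, and
  W.~Perkins. Satisfiability and freezing in random integer programs.
  arXiv:2610.14085, 2026.

\bibitem[Applebaum et~al.(2009)]{ACPS09} B.~Applebaum, D.~Cash, C.~Peikert, and
  A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on
  hard learning problems. In \emph{CRYPTO}, 2009.

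\bibitem[Bahadur and Ranga~Rao(1960)]{BR60} R.~R. Bahadur and R.~Ranga~Rao. On
  deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.

\bibitem[Baruah et~al.(1990)]{BMR90} S.~Baruah, A.~Mok, and L.~Rosier.
  Preemptively scheduling hard-real-time sporadic tasks on one processor. In
  \emph{RTSS}, 1990.

\bibitem[Bini and Buttazzo(2005)]{BB05} E.~Bini and G.~Buttazzo. Measuring the
  performance of schedulability tests. \emph{Real-Time Systems}, 30, 2005.

\bibitem[Borgs et~al.(2001)]{BCP01} C.~Borgs, J.~Chayes, and B.~Pittel. Phase
  transition and finite-size scaling for the integer partitioning problem.
  \emph{Random Structures \& Algorithms}, 19, 2001.

\bibitem[Brakerski et~al.(2013)]{BLPRS13} Z.~Brakerski, A.~Langlois, C.~Peikert,
  O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. In
  \emph{STOC}, 2013.

\bibitem[Bruna et~al.(2021)]{BRST21} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang.
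  Continuous LWE. In \emph{STOC}, 2021.

\bibitem[Cule and Samworth(2010)]{CS10} M.~Cule and R.~Samworth. Theoretical
  properties of the log-concave maximum likelihood estimator of a
  multidimensional density. \emph{Electron. J. Stat.}, 4, 2010.

\bibitem[Davis et~al.(2008)]{DZB08} R.~I. Davis, A.~Zabos, and A.~Burns. Efficient
  exact schedulability tests for fixed priority real-time systems. \emph{IEEE
  Trans. Computers}, 57, 2008.

\bibitem[Drmota and Tichy(1997)]{DT97} M.~Drmota and R.~F. Tichy. \emph{Sequences,
  Discrepancies and Applications}. Springer, 1997.

\bibitem[Eisenbrand and Rothvo{\ss}(2008)]{ER08} F.~Eisenbrand and T.~Rothvo{\ss}.
  Static-priority real-time scheduling: Response time computation is NP-hard. In
  \emph{RTSS}, 2008.

\bibitem[Eisenbrand and Rothvo{\ss}(2010)]{ER10} F.~Eisenbrand and T.~Rothvo{\ss}.
  EDF-schedulability of synchronous periodic task systems is coNP-hard. In
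  \emph{SODA}, 2010.

\bibitem[Ekberg and Yi(2015)]{EY15} P.~Ekberg and W.~Yi. Uniprocessor feasibility
  of sporadic tasks with constrained deadlines is strongly coNP-complete. In
  \emph{ECRTS}, 2015.

\bibitem[Ekberg and Yi(2017)]{EY17} P.~Ekberg and W.~Yi. Fixed-priority
  schedulability of sporadic tasks on uniprocessors is NP-hard. In \emph{RTSS},
  2017.

\bibitem[Emberson et~al.(2010)]{ESD10} P.~Emberson, R.~Stafford, and R.~I. Davis.
  Techniques for the synthesis of multiprocessor tasksets. In \emph{WATERS}, 2010.

\bibitem[Gopalakrishnan(2009)]{Gop09} S.~Gopalakrishnan. Sharp utilization
  thresholds for some real-time scheduling problems. arXiv:0912.3852, 2009.

\bibitem[Joseph and Pandya(1986)]{JP86} M.~Joseph and P.~Pandya. Finding response
  times in a real-time system. \emph{The Computer Journal}, 29, 1986.

\bibitem[Krzakala and Zdeborov\'a(2009)]{KZ09} F.~Krzakala and L.~Zdeborov\'a.
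  Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys.
  Rev. Lett.}, 102, 2009.

\bibitem[Lehoczky et~al.(1989)]{LSD89} J.~Lehoczky, L.~Sha, and Y.~Ding. The rate
  monotonic scheduling algorithm: Exact characterization and average case
  behavior. In \emph{RTSS}, 1989.

\bibitem[Regev(2004)]{Regev04} O.~Regev. New lattice-based cryptographic
  constructions. \emph{J. ACM}, 51, 2004.

\bibitem[Regev(2009)]{Regev09} O.~Regev. On lattices, learning with errors, random
  linear codes, and cryptography. \emph{J. ACM}, 56, 2009.

\bibitem[Selman et~al.(1996)]{SML96} B.~Selman, D.~G. Mitchell, and H.~J.
  Levesque. Generating hard satisfiability problems. \emph{Artificial
  Intelligence}, 81, 1996.

\bibitem[Singh(2022)]{Singh} A.~Singh. Cutting-plane algorithms for preemptive
  uniprocessor real-time scheduling problems. arXiv:2210.11185, 2022.

\bibitem[Sj\"odin and Hansson(1998)]{SH98} M.~Sj\"odin and H.~Hansson. Improved
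  response-time analysis calculations. In \emph{RTSS}, 1998.

\bibitem[Tak\'acs(1967)]{Takacs67} L.~Tak\'acs. \emph{Combinatorial Methods in the
  Theory of Stochastic Processes}. Wiley, 1967.

\bibitem[Vafa and Vaikuntanathan(2025)]{VV25} N.~Vafa and V.~Vaikuntanathan.
  Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

\bibitem[Zhang and Burns(2009)]{ZB09} F.~Zhang and A.~Burns. Schedulability
  analysis for real-time systems with EDF scheduling. \emph{IEEE Trans.
  Computers}, 58, 2009.

\end{thebibliography}

\appendix

\section{From task laws to regular profiles}

\begin{lem}\label{lem:profile}
  Draw $n$ triples from a task law, and put $\bar f_i=\lfloor Mf_i\rfloor/M$.
  Redrawing every $f_i$ uniformly from its cell changes the joint law by $O(n/M)$
  in total variation. There is a constant $K$ such that the profile is $K$-regular
  with high probability.
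\end{lem}

\begin{proof}
  Redrawing $f$ is the same as rotating it cyclically within its cell by a uniform
  amount $x\in[0,1/M)$. Fix $x$. On the part of each cell that is at least $x$ above
  its left end, the rotated law agrees with the law of $(c,f+x,\gamma)$. On the
  rest, it agrees with the law of $(c,f+x-1/M,\gamma)$. By (L2), both are within
  $K_0/M$ of the task law. This proves the first claim.

  Condition (L2) also gives
  $\Pr(v<f\le v+x)=\Pr(f+x>v+x)-\Pr(f>v+x)\le K_0x$. So $f$ has density at most
  $K_0$, before and after redrawing. Condition (R1) now follows from (L1), a union
  bound and the law of large numbers.

  For (R2), choose $K_1$ such that $c,\bar f\in[1/K_1,K_1]$ with probability at
  least $1/2$, and let $G$ be the set of such tasks. Then $|G|\ge n/3$ with high
  probability. We may assume that $u>0$. Put $u_0=1/(2K_1+2)$. If $u\le u_0$, then
  $\|uf_i\|\ge u/K_1$ for $i\in G$. If $u\ge M$, then $uf_i$ is uniform on an interval
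  of length at least one, so $\E\|uf_i\|^2\ge1/24$.

  For $u_0\le u\le M$, let $Y_i(u)$ be $\mathbf 1_{i\in G}$ times the mean of
  $\|uf_i\|^2$ over the cell of task $i$. The density bound gives
  $\Pr(i\in G,\ \|uf_i\|\le x)=O(x)$, uniformly in $u\ge u_0$. Hence
  $\E Y_i(u)=\Omega(1)$. The $Y_i(u)$ are independent and bounded, and they are
  $O(1)$-Lipschitz in $u$. Hoeffding's inequality on a net of $O(M)$ points shows
  that, with high probability, $\sum_iY_i(u)=\Omega(n)$ throughout the range.
\end{proof}

\section{Early deadline misses}

\begin{lem}\label{lem:early}
  If a task law satisfies (L3), then $\E[c\gamma]<\E[c]/2$. With high probability,
  $\dbf(t)\le t$ holds for all $0<t\le2n^5$ and every slack $\eps\in[0,1)$.
\end{lem}

\begin{proof}
  Adding to $f$ a uniform number from $[0,1/t)$ makes $\fr{\gamma+tf}$ uniform and
  independent of $c$. It changes the law by at most $K_0/t$. Since $\E c^2<\infty$,
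  it follows that $\E[c\fr{\gamma+tf}]\to\E[c]/2$ as $t\to\infty$. With (L3), this
  gives the first claim.

  If $\dbf(t)>t$, then $t\ge D_{\mathrm{low}}$, and
  $\sum_ic_i(\fr{\gamma_i+tf_i}-\gamma_i)<0$ by \eqref{eq:edf}. Rounding $t$ up to a
  multiple of $n^{-2}$ raises this sum by at most $\nu n^{-2}$, which is below one
  with high probability. For fixed $t$, the terms are independent and bounded in
  absolute value by the $c_i$, which have exponential tails. By (L3), their mean is
  at least a positive constant. So the sum is below one with probability
  $e^{-\Omega(n)}$. Take a union bound over the $O(n^7)$ multiples.
\end{proof}

\begin{lem}\label{lem:example}
  The task law of Example~\ref{ex:uunifast} satisfies (L3) if $W>4$,
  $\gamma\le1/4$ and $\E\gamma>0$.
\end{lem}

\begin{proof}
  Take $D_{\mathrm{low}}=3/4$. Fix $\gamma\le1/4$ and $t\ge3/4$, and put
  $g(x)=\fr{x+\gamma}-\gamma$ and $x_0=t/W$. Since $\E[c\mid T]=T$,
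  \[
    (\ln W)\,\E[c\,g(tf)]=\int_1^Wg(t/T)\,dT=t\int_{x_0}^tg(x)x^{-2}\,dx .
  \]
  We bound the right side below by a positive constant.

  Suppose that $x_0\ge2/3$. We have $g(x)\ge1/4+(\fr{x+\gamma}-1/2)$, and the
  integral of the last term over any interval is at least $-1/8$. By the second
  mean value theorem, the right side is at least
  \[
    t\Bigl(\frac1{4x_0}-\frac1{4t}-\frac1{8x_0^2}\Bigr)\ge\frac{W-4}{16}.
  \]

  Suppose that $x_0<2/3$, and let $\Phi(x)=\int_{x_0}^xg$. We have $g(x)=x$ on
  $[0,3/4)$, and the integral of $g$ over any interval is at least
  $-\gamma^2/2\ge-1/32$. So $\Phi\ge0$ on $[x_0,3/4]$, and
  $\Phi\ge17/288-1/32=1/36$ from $3/4$ on. Integrating by parts, the right side is
  at least $\Phi(t)/t\ge1/(24W)$.
\end{proof}

\end{document}
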